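\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\prox}[1]{\mathrm{prox}_{#1}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\itemsymbol}{{\small$\blacktriangleright$}}

\title{Global Convergence of Moreau Adaptive Descent\\ from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal steps with a large time parameter can escape the local minima of a nonconvex function. Heaton, Wu Fung, and Osher built Moreau Adaptive Descent (MAD) on this fact and proved that its objective values converge to the global minimum. This work gives a half-page proof of their theorem, with the same hypotheses and conclusions. The proof makes three substitutions in the inequality that defines a proximal point and extracts one subsequence. Earlier proofs determine the long-run behavior of the adaptive time steps. Ours does not, and so it also applies to other time stepping rules.
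\end{abstract}

\section{Introduction}

Descent methods for nonconvex problems usually promise no more than a stationary point. Moreau Adaptive Descent (MAD), due to Heaton, Wu Fung, and Osher \cite{HWO}, promises more. It takes relaxed proximal steps while adjusting a time parameter. If the objective is continuous, a low sublevel set is compact and free of spurious critical points, and the initial time is large, then the objective values tend to the \textit{global} minimum \cite[Theorem 2.1]{HWO}.

The original proof has seven steps and draws on five lemmas. A later proof for an inexact variant \cite{ZHCOS} is more compact but has the same plan. After a descent estimate, both bound the iterates, show that time settles at its maximum, identify the Moreau envelope at a cluster point, and then extend the conclusion from a subsequence to the whole sequence. In this work, we keep the descent estimate and replace the other four stages by one passage to the limit.

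\paragraph{Contribution} This work does the following.
\begin{itemize}
\item[\itemsymbol] Prove the MAD convergence theorem in full, directly from the definitions (Appendix \ref{app:proofs}).
\item[\itemsymbol] Show that the tests in the time stepping rule play no role in the theorem.
\item[\itemsymbol] Find, as a by-product, the exact range of step sizes that works for every admissible choice of times.
\end{itemize}

\section{Moreau Adaptive Descent}

We recall the setting of \cite{HWO}. Let $f\colon\bbR^n\to\bbR$ be continuous and bounded below. For $t>0$, put
\begin{equation}
\prox{tf}(x)\triangleq\argmin_{z\in\bbR^n}\ f(z)+\frac{1}{2t}\|z-x\|^2 .
\label{eq:prox}
\end{equation}
This set is nonempty, since the function being minimized is continuous and tends to $+\infty$ as $\|z\|\to\infty$. The minimum value is the Moreau envelope $u(x,t)$. MAD is given in Algorithm \ref{alg:MAD}, where the choice of $\hat x^k$ and the initial vector $g^0$ are arbitrary. The map TimeStep and its shrinking factor $\eta_-\in(0,1)$ are described in Section \ref{sec:time}.

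\begin{algorithm}[ht]
\caption{Moreau Adaptive Descent (MAD) \cite{HWO}}
\label{alg:MAD}
\begin{algorithmic}[1]
\STATE Given $x^1,\alpha,\tau,t_1,T$
\STATE \textbf{for} $k=1,2,\ldots$
\STATE \quad $\hat x^k\in\prox{t_kf}(x^k)$ \hfill $\vartriangleleft$ Pick a proximal point
\STATE \quad $g^k=(x^k-\hat x^k)/t_k$ \hfill $\vartriangleleft$ Scale the residual
\STATE \quad $x^{k+1}=x^k-\alpha t_kg^k$ \hfill $\vartriangleleft$ Take a relaxed step
\STATE \quad $t_{k+1}=\mathrm{TimeStep}(t_k,g^k,g^{k-1};\tau,T)$ \hfill $\vartriangleleft$ Apply (\ref{eq:rule})
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass:f}
The objective $f$ is continuous on $\bbR^n$.
\end{assumption}

Since $f$ need not be differentiable, critical points are understood in the Fr\'echet sense.

\begin{definition}\label{def:sub}
We write $v\in\partial f(\overline x)$ when $f(z)\geq f(\overline x)+\langle v,z-\overline x\rangle+o(\|z-\overline x\|)$ as $z\to\overline x$.
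\end{definition}

The second assumption separates the minimum from all other critical values.

\begin{assumption}\label{ass:gamma}
For some $\gamma>0$, (i) the sublevel set $\sS_\gamma\triangleq\{z: f(z)\leq\inf f+\gamma\}$ is compact, and (ii) each $x\in\sS_\gamma$ with $0\in\partial f(x)$ minimizes $f$ globally.
\end{assumption}

The third concerns the parameters.

\begin{assumption}\label{ass:params}
(i) The step size obeys $|1-\alpha|<\sqrt{\eta_-}$. (ii) The times obey $0<\tau\leq t_1\leq T<\infty$ and $t_1\geq\|x^\star-x^1\|^2/(2\gamma)$ for some global minimizer $x^\star$ of $f$.
\end{assumption}

The result we reprove is \cite[Theorem 2.1]{HWO}.

\begin{theorem}\label{thm:main}
{\sc (Global Minimization)} Under Assumptions \ref{ass:f}, \ref{ass:gamma}, and \ref{ass:params}, the iterates of Algorithm \ref{alg:MAD} satisfy
\[
\lim_{k\to\infty}f(x^k)=\min_{x\in\bbR^n}f(x),
\]
and some subsequence of $\{x^k\}$ tends to a global minimizer of $f$.
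\end{theorem}

\section{Time Evolution}\label{sec:time}

With constants $0<\eta_-<1<\eta_+$, $0<\theta_1\leq\theta_2<1$, and $\varepsilon>0$, the rule used in \cite{HWO} is
\begin{equation}
\mathrm{TimeStep}(t,p,q;\tau,T)\triangleq
\begin{cases}
\min(\eta_+t,T)&\text{if }\|p\|\leq\theta_1\|q\|+\varepsilon,\\
t&\text{else if }\|p\|\leq\theta_2\|q\|+\varepsilon,\\
\max(\eta_-t,\tau)&\text{otherwise.}
\end{cases}
\label{eq:rule}
\end{equation}
For $t\in[\tau,T]$, all three outputs lie between $\max(\eta_-t,\tau)$ and $T$. Hence, by induction,
\begin{equation}
\tau\leq t_k\leq T\quad\text{and}\quad t_{k+1}\geq\eta_-t_k,\qquad\text{for all }k.
\label{eq:times}
\end{equation}
Our proof uses nothing else about the rule.

\begin{remark}
Alternative time updates are suggested in \cite[Remark 4.1]{HWO}. Appendix \ref{app:proofs} covers, without change, any update that respects (\ref{eq:times}), even one for which $\{t_k\}$ oscillates forever.
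\end{remark}

A few more lines give the exact step size range for this class of updates. The next result is proved in Appendix \ref{app:range} and is not used for Theorem \ref{thm:main}.

\begin{proposition}\label{prop:range}
Let Assumptions \ref{ass:f}, \ref{ass:gamma}, and \ref{ass:params}(ii) hold, and replace Line 6 of Algorithm \ref{alg:MAD} by any choice of times satisfying (\ref{eq:times}).
\begin{enumerate}
\item[(i)] The conclusions of Theorem \ref{thm:main} hold for any step sizes $\alpha_k$, constant or not, with $|1-\alpha_k|\leq\sqrt{\eta_-}$.
\item[(ii)] For each constant step size with $|1-\alpha|>\sqrt{\eta_-}$, there is an instance in which both conclusions fail.
\end{enumerate}
\end{proposition}

\section{Related Works}

\paragraph{Global Optimization by Proximal Steps}
The closest arguments known to us are the original one \cite[Appendix A]{HWO} and that of Zhang, Han, Chow, Osher, and Schaeffer \cite[Theorem 1]{ZHCOS}. The latter allows square-summable errors in the proximal points, which we do not treat. It assumes coercivity, step sizes in $(1-\eta_-,1]$, and $T$ large relative to a bound on the iterates, so it does not contain Theorem \ref{thm:main}. Table \ref{tab:compare} lists the stages of both proofs and what becomes of each here. Proximal basin hopping \cite{LMV} relies on a similar gap above the minimum value, but it is a different algorithm, built on a local solver.

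\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Stage & In \cite{HWO} & In \cite{ZHCOS} & Here\\
\midrule
Descent estimate & Lemma A.8, Step 2 & Eqs.\ (5)--(7) & Kept (Lemma \ref{lem:descent})\\
Bound on $\{x^k\}$ & Lemmas A.2, A.7 & Eq.\ (9) & Dropped: $\hat x^k\in\sS_\gamma$ suffices\\
$t_k=T$ eventually & Step 3 & After Eq.\ (8) & Dropped: $t_k\geq\tau$ suffices\\
Envelope at a cluster point & Step 4, Lemma A.5 & Eqs.\ (10)--(11) & Replaced by a limit at fixed $z$\\
Passage to the full sequence & Steps 6, 7 & After Eq.\ (12) & Dropped: start from $\limsup f(x^k)$\\
\bottomrule
\end{tabular}
\caption{Stages of the earlier proofs. Numbers in the middle columns refer to the cited papers.}
\label{tab:compare}
\end{table}

\paragraph{Nonconvex Proximal Methods}
The individual tools below are known, and the simplification lies in how few of them are needed. The descent estimate is from \cite[Lemma A.8]{HWO}, whose authors credit Davis and Drusvyatskiy \cite{DD}. Taking limits in the proximal inequality, with times bounded away from zero, is a standard device (e.g.\ see \cite{AB,ABS}). So is using the decrease of an envelope to show that cluster points are critical (e.g.\ see \cite[Theorem 5.6]{TSP}).

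The analyses in \cite{AB,ABS} obtain criticality from the closed graph of the \textit{limiting} subdifferential. That route does not reach Assumption \ref{ass:gamma}(ii): for $f(x)=\min(x,x^2)$, one has $f'(x)\to0$ as $x\to0^+$, yet $0\notin\partial f(0)$. We therefore take limits of function values, never of subgradients.

\section{Conclusion}

The global convergence of MAD follows by comparing a proximal point with three competitors. The previous proximal point gives descent. A global minimizer shows that the descent starts low enough to keep every proximal point in $\sS_\gamma$. An arbitrary fixed point shows that cluster points are critical. As in \cite{HWO}, the theorem concerns exact proximal points, and we make no claim about the sampled method HJ-MAD.

\appendix

\section{Proofs}\label{app:proofs}

Set $r_k\triangleq\|x^k-\hat x^k\|^2/(2t_k)$. By the definition (\ref{eq:prox}) of a proximal point,
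\begin{equation}
u_k\triangleq f(\hat x^k)+r_k\ \leq\ f(z)+\frac{1}{2t_k}\|z-x^k\|^2,\qquad\text{for all }z\in\bbR^n.
\tag{$\star$}\label{eq:star}
\end{equation}
We begin with the descent estimate of \cite{HWO}, proved here in full. We record what it says about the proximal points.

\begin{lemma}\label{lem:descent}
Under Assumptions \ref{ass:f}, \ref{ass:gamma}, and \ref{ass:params}, every $\hat x^k$ lies in $\sS_\gamma$, and $x^k-\hat x^k\to0$.
\end{lemma}

\begin{proof}
Let $\rho\triangleq(1-\alpha)^2/\eta_-<1$. Since $x^{k+1}-\hat x^k=(1-\alpha)(x^k-\hat x^k)$ and $t_{k+1}\geq\eta_-t_k$, taking $z=\hat x^k$ in \eqref{eq:star} at index $k+1$ gives
\begin{equation}
u_{k+1}\leq f(\hat x^k)+(1-\alpha)^2\frac{t_k}{t_{k+1}}\,r_k\leq u_k-(1-\rho)r_k .
\label{eq:descent}
\end{equation}
Thus $\{u_k\}$ is nonincreasing. Taking $z=x^\star$ in \eqref{eq:star} at index $1$ and using Assumption \ref{ass:params}(ii), we get
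\begin{equation}
f(x^\star)\leq f(\hat x^k)\leq u_k\leq u_1\leq f(x^\star)+\gamma .
\label{eq:level}
\end{equation}
So $\hat x^k\in\sS_\gamma$ and $\{u_k\}$ converges. Then (\ref{eq:descent}) forces $r_k\to0$, whence $\|x^k-\hat x^k\|^2\leq2Tr_k\to0$.
\end{proof}

The theorem now takes one more use of \eqref{eq:star}.

\medskip
\noindent\textbf{Theorem \ref{thm:main}.} {\sc (Global Minimization)} \textit{Under Assumptions \ref{ass:f}, \ref{ass:gamma}, and \ref{ass:params}, the iterates of Algorithm \ref{alg:MAD} satisfy $f(x^k)\to\min f$, and some subsequence of $\{x^k\}$ tends to a global minimizer of $f$.}

\begin{proof}
We pick a cluster point with the worst objective value (Step 1) and show that it is optimal (Step 2).

\textbf{Step 1.} Choose a subsequence with $f(x^{n_k})\to\limsup_k f(x^k)$, a value which a priori may be $+\infty$. By Lemma \ref{lem:descent} and the compactness of $\sS_\gamma$, we may thin it so that $\hat x^{n_k}$ and $x^{n_k}$ tend to a common limit $\overline x\in\sS_\gamma$. By continuity, $f(\overline x)=\limsup_k f(x^k)$.

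\textbf{Step 2.} Fix $z\in\bbR^n$. Since $r_k\geq0$ and $t_k\geq\tau$, \eqref{eq:star} gives $f(\hat x^k)\leq f(z)+\|z-x^k\|^2/(2\tau)$. Passing to the limit along $\{n_k\}$ yields
\[
f(\overline x)\leq f(z)+\frac{1}{2\tau}\|z-\overline x\|^2 .
\]
This holds for every $z$, and the last term is $o(\|z-\overline x\|)$, so $0\in\partial f(\overline x)$. By Assumption \ref{ass:gamma}(ii), the limit $\overline x$ of $\{x^{n_k}\}$ is a global minimizer. Hence $\limsup_k f(x^k)=\min f$, which means $f(x^k)\to\min f$.
\end{proof}

\section{Exact Range of Step Sizes}\label{app:range}

\begin{proof}[Proof of Proposition \ref{prop:range}]
\textbf{(i)} Put $\rho_k\triangleq(1-\alpha_k)^2t_k/t_{k+1}\leq1$. As in (\ref{eq:descent}), $u_{k+1}\leq u_k-(1-\rho_k)r_k$. So (\ref{eq:level}) still holds and $(1-\rho_k)r_k\to0$. Infinitely many $k$ satisfy $t_{k+1}\geq\sqrt{\eta_-}\,t_k$, for otherwise $t_k\to0$. Along these indices $\rho_k\leq\sqrt{\eta_-}<1$, and hence $r_k\to0$. Thin them so that $\hat x^k$ and $x^k$ tend to a common limit in $\sS_\gamma$. The argument of Step 2 shows that this limit is a global minimizer. Thus $u_k\to\min f$ along a subsequence, and by monotonicity along the whole sequence. It follows that $0\leq r_k\leq u_k-\min f\to0$. Both conclusions of Lemma \ref{lem:descent} therefore hold, and the proof of Theorem \ref{thm:main} applies.

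\textbf{(ii)} Now $\rho=(1-\alpha)^2/\eta_->1$. Fix $c\in(1,\rho)$ and let $L\triangleq2|1-\alpha|/\eta_->2$. On $\bbR$, take
\[
f(z)=\min(L|z|,c),\qquad\gamma=1,\qquad x^1=1,\qquad t_1=T=\tfrac12,\qquad t_k=\tau=\tfrac12\eta_-\quad(k\geq2).
\]
Near each nonzero point of $\sS_\gamma=[-1/L,1/L]$, the function $f$ is affine with slope $\pm L$. Also $t_1=|x^1|^2/(2\gamma)$, so all the hypotheses hold.

If $|x|\leq Lt$, then $L|z|+|z-x|^2/(2t)$ is minimized only at $z=0$, with value $|x|^2/(2t)$. Meanwhile $c+|z-x|^2/(2t)$ is minimized only at $z=x$, with value $c$. The condition $|x|\leq Lt$ holds for both $(x,t)=(1,t_1)$ and $(x,t)=(1-\alpha,\tau)$, where $|x|^2/(2t)$ equals $1<c$ and $\rho>c$, respectively. Thus $\prox{t_1f}(1)=\{0\}$ and $\prox{\tau f}(1-\alpha)=\{1-\alpha\}$. Consequently $x^k=1-\alpha$ for all $k\geq2$, and $f(1-\alpha)=\min(2\rho,c)=c>0=\min f$.
\end{proof}

The times in (ii) satisfy (\ref{eq:times}) but are not generated by (\ref{eq:rule}). The example does not decide whether that particular rule tolerates a wider range of step sizes.

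\end{document}
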